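\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\lr}[1]{\llbracket#1\rrbracket}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Q}{\mathcal{Q}}

\title{An elementary analysis of auxiliary space preconditioners on surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Y.~Li: if a triangulated closed hypersurface is the bi-Lipschitz image of a reference polyhedral surface, then a positive definite preconditioner for the reference $H^1$ problem also preconditions the discrete Laplace--Beltrami operator, with a controlled loss in the condition number. The proof tests one eigenvalue equation with two functions and needs neither quotient spaces nor the fictitious space lemma. On shape regular meshes with bounded valence and Poincar\'e constant, we also give direct proofs of Li's two-level estimates for the Crouzeix--Raviart and (sufficiently penalized) discontinuous Galerkin methods. The additive estimate requires a normalization of the coarse solver, which we make explicit.
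\end{abstract}

\noindent\textbf{Key words.} preconditioner, auxiliary space, Laplace--Beltrami equation, semi-definite problem

\noindent\textbf{AMS subject classifications.} 65N30, 65N55, 65F08

\section{Introduction}
The convergence of the preconditioned conjugate gradient method is governed by the positive eigenvalues of the preconditioned operator, also for consistent singular systems \cite{Kaasschieter}. On Euclidean domains, multilevel preconditioners keep the spread of these eigenvalues bounded under mesh refinement, see, e.g., \cite{Xu1992,XuZikatanov}. Finite elements on a closed surface \cite{DziukElliott} bring two further difficulties. Successive approximate surfaces are not nested, and the Laplace--Beltrami operator has a kernel.

Multigrid methods on surfaces are analyzed in \cite{KornhuberYserentant,BonitoPasciak}. The work \cite{Li} handles both difficulties within the auxiliary space framework of \cite{Xu1996}. It takes a symmetric positive definite preconditioner $\widehat B_h$ for the $H^1$ operator $\widehat A_h$ on a fixed polyhedral surface and transports it, by a bi-Lipschitz map, to a preconditioner $B_h$ for the possibly singular operator $A_h$ on the computational surface. Its main result \cite[Theorem 3.1]{Li} is
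\begin{equation}\label{main}
\kappa(B_hA_h)\le C\,\kappa(\widehat B_h\widehat A_h),
\end{equation}
where $C$ is controlled by the reference surface and the bi-Lipschitz constant. The proof there identifies the range of a semi-definite operator with the dual of a quotient space, shows that the induced operators are definite, and then invokes the fictitious space lemma \cite{Nepomnyaschikh} on the quotient. The closest later work known to us is that of Park and Xu \cite{ParkXu}. They derive exact sup--inf formulas for the extreme positive eigenvalues \cite[Theorems 4.5 and 5.2]{ParkXu}, from which \eqref{main} also follows. These formulas are obtained by reducing the problem to the range of the operator and applying the auxiliary space lemma, which expresses the inverse of a preconditioner as a constrained minimum (see \cite[Lemma 2.1]{Park} for a proof).

In this work, we prove \eqref{main} with no reduction to a definite problem and no version of the fictitious or auxiliary space lemma. The transfer operator is invertible, so it only changes coordinates. An eigenvector with positive eigenvalue is orthogonal to the kernel in the inner product of the preconditioner. Subtracting its mean value therefore cannot shorten it, and the Poincar\'e inequality then bounds the eigenvalue from below. The complete argument consists of the proofs of Lemma \ref{compare} and Theorem \ref{thm1}.

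The ingredients are classical, and only the route is claimed as a contribution. The orthogonality just mentioned is standard; it is noted in \cite[Section 2.1]{Li} for the conjugate gradient directions, though not used there to bound eigenvalues. Comparing spectra through Rayleigh quotients is the idea behind Ostrowski's theorem \cite{Ostrowski}, see also \cite{LPZ}. The statement of Lemma \ref{compare} is essentially a special case of \cite[Corollary 2.4]{Li}, and its hypotheses are verified as in \cite{Li}.

We also reprove the other four theorems of \cite{Li}, on two-level preconditioners for the Crouzeix--Raviart (CR) and discontinuous Galerkin (DG) methods, under the local mesh assumptions listed in Section \ref{secNC}. Both methods are treated at once, and the local parametrizations assumed in \cite{Li} are not needed. The two additive theorems require a normalization of the coarse solver that is not stated in \cite{Li}, see Remark \ref{scaling}. We borrow the usual Cauchy--Schwarz argument for additive methods \cite{Xu1992,Xu1996}, the smoothing argument of \cite{Brandt,RugeStuben}, and the comparison of vertex values along chains of elements \cite{KarakashianPascal}.

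Section \ref{secabs} contains the eigenvalue comparison, and Section \ref{seclin} deduces the main theorem. Section \ref{secNC}, which is not needed for the main theorem, deals with the CR and DG methods. Section \ref{seccon} comments on the scope of the proof.

\section{Abstract framework}\label{secabs}
Let $V$ be a finite-dimensional real vector space with dual $V'$. A symmetric positive semi-definite (SPSD) operator $A:V\to V'$ has a kernel $N(A)$ and defines
\[
(v,w)_A:=\langle Av,w\rangle,\qquad |v|_A^2:=(v,v)_A .
\]
If $A$ is symmetric positive definite (SPD), we write $\|v\|_A$. A \emph{preconditioner} is an SPD operator $B:V'\to V$.

The operator $BA$ is self-adjoint and nonnegative with respect to $(\cdot,\cdot)_{B^{-1}}$, and its kernel is $N(A)$. For $A\neq0$, let $\kappa(BA)$ be the ratio of its largest and smallest positive eigenvalues. This is the condition number used in \cite{Li}, since in an eigenbasis of $BA$ the passage to $V/N(A)$ simply deletes the eigenvalue zero. If $\widetilde A$ is SPD and $m$, $M$ are the extreme eigenvalues of $B\widetilde A$, expansion in an eigenbasis gives
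\begin{equation}\label{rayleigh}
m\|w\|_{B^{-1}}^2\le\|w\|_{\widetilde A}^2\le M\|w\|_{B^{-1}}^2,\qquad\forall w\in V.
\end{equation}

\begin{lemma}\label{compare}
Let $A\ne0$ be SPSD, and let $\widetilde A$ and $B$ be SPD. Assume there are $\beta,\gamma>0$ such that for each $v\in V$, some $z\in N(A)$ satisfies
\begin{equation}\label{hyp}
|v|_A^2\le\beta\|v\|_{\widetilde A}^2,\qquad \|v-z\|_{\widetilde A}^2\le\gamma|v|_A^2 .
\end{equation}
Then $\kappa(BA)\le\beta\gamma\,\kappa(B\widetilde A)$.
\end{lemma}
\begin{proof}
Let $BAv=\lambda v$ with $\lambda>0$ and $\|v\|_{B^{-1}}=1$. Testing $Av=\lambda B^{-1}v$ with $v$ and with $z$ gives $|v|_A^2=\lambda$ and $(v,z)_{B^{-1}}=0$. Hence $\|v-z\|_{B^{-1}}\ge1$, and \eqref{rayleigh}, \eqref{hyp} yield
\[
m\le\|v-z\|_{\widetilde A}^2\le\gamma\lambda,\qquad \lambda\le\beta\|v\|_{\widetilde A}^2\le\beta M .
\]
Thus every positive eigenvalue of $BA$ lies in $[m/\gamma,\beta M]$.
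\end{proof}

\section{Laplace--Beltrami equation and linear nodal elements}\label{seclin}
We consider $-\Delta_\M u+cu=f$, $c\in\{0,1\}$, on a closed hypersurface $\M\subset\mathbb R^{d+1}$, $d\ge1$. Surfaces are taken to be connected, as they implicitly are in \cite{Li}. On a surface $U$, let $\nabla_U$ be the tangential gradient, and let $(\cdot,\cdot)_U$ and $\|\cdot\|_U$ be the $L^2$ inner product and norm.

\subsection{Linear nodal element discretization}
Let $\M_h$ be a closed polyhedral hypersurface approximating $\M$, with simplicial mesh $\mathcal T_h$. Let $V_h$ be the space of continuous piecewise linear functions on $\M_h$. The discrete operator $A_h=A_h^c:V_h\to V_h'$ is given by
\[
\langle A^c_hv,w\rangle=(\nabla_{\M_h}v,\nabla_{\M_h}w)_{\M_h}+c(v,w)_{\M_h}.
\]
Of the assumptions in \cite[Section 3]{Li}, we use only the first.
\begin{itemize}
\item[\textbf{A1.}] There are a closed polyhedral hypersurface $\M_0$ and a bi-Lipschitz bijection $\Phi_h:\M_0\to\M_h$.
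\end{itemize}
Set $\Pi_hv:=v\circ\Phi_h^{-1}$ and $\widehat V_h:=\Pi_h^{-1}V_h$. Then $\Pi_h:\widehat V_h\to V_h$ is an isomorphism that preserves constant functions. As in \cite{Li}, let $L_0$, $L_1$ be constants such that, for all $v\in\widehat V_h$,
\begin{equation}\label{equiv}
\begin{aligned}
L_0^{-1}\|v\|_{\M_0}&\le\|\Pi_hv\|_{\M_h}\le L_0\|v\|_{\M_0},\\
L_1^{-1}\|\nabla_{\M_0}v\|_{\M_0}&\le\|\nabla_{\M_h}\Pi_hv\|_{\M_h}\le L_1\|\nabla_{\M_0}v\|_{\M_0}.
\end{aligned}
\end{equation}
If $\Phi_h$ and $\Phi_h^{-1}$ are $\ell$-Lipschitz, the singular values of the differential of $\Phi_h$ lie in $[\ell^{-1},\ell]$ almost everywhere. By the chain rule and a change of variables, one may then take $L_0=\ell^{d/2}$ and $L_1=\ell^{1+d/2}$.

We also need the classical Poincar\'e inequality on the fixed surface $\M_0$:
\begin{equation}\label{P0}
\|v-\bar v\|_{\M_0}\le C_0\|\nabla_{\M_0}v\|_{\M_0},\qquad\forall v\in H^1(\M_0),
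\end{equation}
where $\bar v$ is the mean of $v$ over $\M_0$ and $C_0$ is the best constant. (If it failed, Rellich's theorem on each of the finitely many faces would produce an $H^1$ function with mean zero, norm one, and vanishing gradient. This is impossible on a connected surface.)

\subsection{Preconditioners for linear nodal elements}
The reference operator $\widehat A_h:\widehat V_h\to\widehat V_h'$ is the SPD operator
\[
\langle\widehat A_hv,w\rangle=(\nabla_{\M_0}v,\nabla_{\M_0}w)_{\M_0}+(v,w)_{\M_0}.
\]
The following is \cite[Theorem 3.1]{Li}, with its constant written out.

\begin{theorem}\label{thm1}
Assume \textbf{A1}. Let $\widehat B_h:\widehat V_h'\to\widehat V_h$ be any SPD operator and $B_h:=\Pi_h\widehat B_h\Pi_h'$. Then
\[
\kappa(B_hA_h)\le C\,\kappa(\widehat B_h\widehat A_h),\qquad
C=\begin{cases}\max(L_0,L_1)^4,&c=1,\\ L_1^4(1+C_0^2),&c=0.\end{cases}
\]
\end{theorem}
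\begin{proof}
Let $A:=\Pi_h'A_h\Pi_h$, so that $|v|_A=|\Pi_hv|_{A_h}$. The operators $B_hA_h=\Pi_h(\widehat B_hA)\Pi_h^{-1}$ and $\widehat B_hA$ have the same eigenvalues. We apply Lemma \ref{compare} with $B=\widehat B_h$ and $\widetilde A=\widehat A_h$.

If $c=1$, then \eqref{equiv} gives \eqref{hyp} with $z=0$ and $\beta=\gamma=\max(L_0,L_1)^2$. If $c=0$, we take $z=\bar v\in N(A)$. By \eqref{equiv} and \eqref{P0},
\[
|v|_A^2\le L_1^2\|v\|_{\widehat A_h}^2,\qquad
\|v-\bar v\|_{\widehat A_h}^2\le(1+C_0^2)\|\nabla_{\M_0}v\|_{\M_0}^2\le(1+C_0^2)L_1^2|v|_A^2,
\]
which is \eqref{hyp} with $\beta\gamma=L_1^4(1+C_0^2)$.
\end{proof}

In particular, any uniform preconditioner on $\M_0$ gives a uniform preconditioner on $\M_h$ as long as $L_0$ and $L_1$ stay bounded. The multilevel choices of $\widehat B_h$ in \cite{Li} are taken there from the classical theory \cite{Xu1992,XuZikatanov}. Their analysis is not part of the theorem, and we do not repeat it.

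\begin{remark}
No proof can avoid the Poincar\'e constant. Let $c=0$, $\M_h=\M_0$, $\Phi_h=\mathrm{id}$, and $\widehat B_h=\widehat A_h^{-1}$. The positive eigenvalues of $B_hA_h$ are $\mu/(1+\mu)$, where $\mu$ runs through the positive finite element eigenvalues of $-\Delta_{\M_0}$. Under uniform shape regular refinement, the smallest $\mu$ tends to $C_0^{-2}$ and the largest tends to infinity. Hence $\kappa(B_hA_h)\to1+C_0^2$, which is the bound of Theorem \ref{thm1}.
\end{remark}

\section{Nonconforming and DG methods}\label{secNC}
In this section, we write $\|\cdot\|=\|\cdot\|_{\M_h}$ and take $d\ge2$. (For $d=1$ the DG penalty below is undefined and the CR space is $V_h$. The CR results then hold with the same proofs, with $w=v$ in \eqref{approx}.) In place of \textbf{A1}, we assume the following, as does \cite[Section 4]{Li}.
\begin{itemize}
\item The ratio of circumradius to inradius of each element is at most $\gamma_0$.
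\item Each vertex belongs to at most $N_0$ elements.
\item Each $v\in H^1(\M_h)$ satisfies $\|v-\bar v\|\le c_P\|\nabla_{\M_h}v\|$, where $\bar v$ is now the mean over $\M_h$.
\end{itemize}
The symbols $\preccurlyeq$ and $\simeq$ hide constants depending only on $d$, $\gamma_0$, $N_0$, $c_P$ and, for the DG method, on the penalty parameter $\alpha$.

Let $h$ be the piecewise constant function equal to $h_\tau=\operatorname{diam}\tau$ on $\tau\in\mathcal T_h$. Each $(d-1)$-face $e$ has diameter $h_e$ and two adjacent elements $\tau_e^\pm$, with outward unit conormals $\nu_e^\pm$. For a piecewise linear, possibly discontinuous $v$, let $\nabla_hv$ be its elementwise tangential gradient. Let $v^\pm=v|_{\tau_e^\pm}$, and on $e$ set
\[
\lr v=v^+-v^-,\qquad j_e(v)=\frac1{|e|}\int_e\lr v,\qquad
g_e(v)=\tfrac12\big(\nabla_hv^+\cdot\nu_e^+-\nabla_hv^-\cdot\nu_e^-\big).
\]
Since $g_e(v)$ is constant on $e$, the DG operator of \cite{Li} can be written as
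\begin{align*}
\langle\A^cv,w\rangle={}&(\nabla_hv,\nabla_hw)_{\M_h}+c(v,w)_{\M_h}\\
&+\sum_e|e|\big(\alpha h_e^{-1}j_e(v)j_e(w)-g_e(v)j_e(w)-g_e(w)j_e(v)\big).
\end{align*}
Let $\V_h$ be either the DG space of all piecewise linear functions, or the CR space of those with $j_e(v)=0$ for all $e$. On the CR space the sum over faces vanishes, so $\A^c$ is the CR operator. In both cases $V_h\subset\V_h$, the form of $\A^c$ restricts to that of $A_h^c$, and constants lie in $N(\A^0)$.

Shape regularity gives $|\tau|\simeq h_\tau^d$, $|e|\simeq h_e^{d-1}$, and $h_e\simeq h_\tau$ for $e\subset\tau$. Hence $\sum_eh_e|e|g_e(v)^2\le C_1\|\nabla_hv\|^2$ with $C_1=C_1(d,\gamma_0)$, and
\[
2\sum_e|e|\,|g_e(v)j_e(v)|\le\tfrac12\|\nabla_hv\|^2+2C_1\sum_eh_e^{-1}|e|j_e(v)^2 .
\]
For the DG method we assume $\alpha\ge\alpha_0:=2C_1+1$. For both methods we then have
\begin{equation}\label{energy}
|v|_{\A^0}^2\simeq\|\nabla_hv\|^2+\sum_eh_e^{d-2}j_e(v)^2,\qquad\forall v\in\V_h .
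\end{equation}
We abbreviate the SPD operator $\A^1$ by $\A$.

\begin{lemma}\label{local}
For each $v\in\V_h$ there is $w\in V_h$ such that
\begin{align}
\|v\|_\A&\preccurlyeq\|h^{-1}v\|,\label{inverse}\\
\|h^{-1}(v-w)\|&\preccurlyeq|v|_{\A^0}.\label{approx}
\end{align}
Moreover, every SPD operator $\B:\V_h'\to\V_h$ satisfies
\begin{equation}\label{singular}
\kappa(\B\A^0)\preccurlyeq\kappa(\B\A).
\end{equation}
\end{lemma}
\begin{proof}
An affine function $p$ on $\tau$ satisfies
\begin{equation}\label{affine}
h_\tau^2|\nabla_\tau p|^2\preccurlyeq\max_\tau|p|^2\simeq\sum_{x\text{ vertex of }\tau}p(x)^2\simeq h_\tau^{-d}\|p\|_\tau^2 .
\end{equation}
With \eqref{energy}, this gives $|v|_{\A^0}\preccurlyeq\|h^{-1}v\|$. Next, let $b$ be the product of the barycentric coordinates of $\tau$, extended by zero. Then
\[
|\tau|^{1/2}\preccurlyeq\min_{s\in\mathbb R}\|b-s\|_\tau\le c_P\|\nabla_{\M_h}b\|\preccurlyeq h_\tau^{-1}|\tau|^{1/2}.
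\]
Thus $h_\tau\preccurlyeq1$, and \eqref{inverse} follows.

For each vertex $x$, choose one element $\tau_x\ni x$, and define $w\in V_h$ by $w(x)=v|_{\tau_x}(x)$. The jump $\lr v$ is affine on $e$ with mean $j_e(v)$, so on all of $e$ we have
\[
|\lr v|\le\eta_e:=|j_e(v)|+h_e\big(|\nabla_hv^+|+|\nabla_hv^-|\big).
\]
As on any triangulated manifold, each $\tau\ni x$ is joined to $\tau_x$ by a chain of distinct elements in which consecutive ones share a face containing $x$. The chain has at most $N_0$ members. Therefore all elements and faces containing $x$ have comparable diameters, and $|v|_\tau(x)-w(x)|\le\sum_{e\ni x}\eta_e$. By \eqref{affine} and \eqref{energy},
\[
\|h^{-1}(v-w)\|^2\preccurlyeq\sum_eh_e^{d-2}\eta_e^2\preccurlyeq|v|_{\A^0}^2,
\]
which is \eqref{approx}.

Finally, \eqref{inverse} and \eqref{approx} give $\|v-w\|_\A\preccurlyeq|v|_{\A^0}$, and hence $\|\nabla_{\M_h}w\|=|w|_{\A^0}\preccurlyeq|v|_{\A^0}$. Consequently
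\[
\|v-\bar w\|_\A\le\|v-w\|_\A+(1+c_P^2)^{1/2}\|\nabla_{\M_h}w\|\preccurlyeq|v|_{\A^0}.
\]
Lemma \ref{compare} with $A=\A^0$, $\widetilde A=\A$, $z=\bar w$, and $\beta=1$ proves \eqref{singular}.
\end{proof}

By \eqref{singular}, it suffices to prove the next two theorems for $c=1$. Let $\Q:\V_h'\to V_h'$ denote the restriction of functionals.

\subsection{Additive preconditioners for the CR and DG methods}
The next result corresponds to \cite[Theorems 4.2 and 4.5]{Li}.

\begin{theorem}\label{additive}
Let $\cS:\V_h'\to\V_h$ be SPD with $\|v\|_{\cS^{-1}}\simeq\|h^{-1}v\|$ on $\V_h$. Let $B_h:V_h'\to V_h$ be SPD, and let $m$, $M$ be the extreme eigenvalues of $B_hA_h^1$. Under the assumptions of this section, $\B^a:=\cS+B_h\Q$ satisfies
\[
\kappa(\B^a\A^c)\preccurlyeq(1+M)(1+m^{-1}),\qquad c\in\{0,1\}.
\]
In particular, $\kappa(\B^a\A^c)\preccurlyeq\kappa(B_hA_h^1)$ if $m\preccurlyeq1\preccurlyeq M$.
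\end{theorem}
\begin{proof}
For an SPD operator $B$, the norm $\|r\|_B:=\langle r,Br\rangle^{1/2}$ is dual to $\|\cdot\|_{B^{-1}}$. Let $\B^a\A v=\lambda v$ with $\|v\|_\A=1$, and put $r=\A v$. Then
\[
\lambda=\langle r,\B^ar\rangle=\|r\|_\cS^2+\|\Q r\|_{B_h}^2 .
\]
We have $\langle r,y\rangle\le\|y\|_\A$. This is $\preccurlyeq\|y\|_{\cS^{-1}}$ for $y\in\V_h$ by \eqref{inverse}, and it is at most $M^{1/2}\|y\|_{B_h^{-1}}$ for $y\in V_h$ by \eqref{rayleigh}. Hence $\lambda\preccurlyeq1+M$.

Conversely, the function $w$ of Lemma \ref{local} satisfies $\|v-w\|_{\cS^{-1}}\preccurlyeq1$ and $\|w\|_\A\preccurlyeq1$. The Cauchy--Schwarz inequality and \eqref{rayleigh} give
\[
1=\big(\langle r,v-w\rangle+\langle\Q r,w\rangle\big)^2\le\lambda\big(\|v-w\|_{\cS^{-1}}^2+\|w\|_{B_h^{-1}}^2\big)\preccurlyeq\lambda(1+m^{-1}).
\]
This proves the first bound. If $m\preccurlyeq1\preccurlyeq M$, then $1+M\preccurlyeq M$ and $1+m^{-1}\preccurlyeq m^{-1}$, which gives the second.
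\end{proof}

\begin{remark}\label{scaling}
In \cite{Li} the second bound is stated without a condition on $m$ and $M$, but some such condition is necessary when $\V_h\ne V_h$. Replace $B_h$ by $tB_h$ and let $t\to\infty$. This leaves $\kappa(B_hA_h^1)$ unchanged. The Rayleigh quotient $(\B^a\A v,v)_\A/\|v\|_\A^2$ tends to infinity for $0\neq v\in V_h$, while it is independent of $t$ for $v$ that is $\A$-orthogonal to $V_h$. Thus $\kappa(\B^a\A)\to\infty$. The normalization $m\le1\le M$ can always be achieved by scaling $B_h$.
\end{remark}

\subsection{Multiplicative preconditioners for the CR and DG methods}
Let $\{\phi_i\}$ be the canonical basis of $\V_h$. In terms of the barycentric coordinates $\xi_k$ of an element, the nonzero restrictions of the $\phi_i$ to that element are $1-d\xi_k$ for the CR method and $\xi_k$ for the DG method. We identify functions with coefficient vectors and write $\A=(a_{ij})=D+L+L^t$, where $D$ is diagonal and $L$ is strictly lower triangular. Let $\cS=(D+L)^{-1}$ be the Gauss--Seidel smoother. The two-level preconditioner $\B^m$ is defined by
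\[
u_1=\cS g,\qquad u_2=u_1+(A_h^1)^{-1}\Q(g-\A u_1),\qquad \B^mg=u_2+\cS^t(g-\A u_2).
\]
The next result is \cite[Theorems 4.3 and 4.6]{Li}.

\begin{theorem}\label{multiplicative}
Under the assumptions of this section, $\B^m$ is SPD and $\kappa(\B^m\A^c)\preccurlyeq1$ for $c\in\{0,1\}$.
\end{theorem}
\begin{proof}
By \eqref{inverse} and the form of the basis on each element,
\[
\|y\|_D^2=\sum_iy_i^2\|\phi_i\|_\A^2\preccurlyeq\sum_iy_i^2\|h^{-1}\phi_i\|^2\simeq\|h^{-1}y\|^2 .
\]
The number of nonzero entries in a row of $\A$ is bounded in terms of $d$, and $a_{ij}^2\le a_{ii}a_{jj}$. Therefore
\begin{equation}\label{sparse}
|y^t(D+L^t)\delta|\preccurlyeq\|y\|_D\|\delta\|_D\preccurlyeq\|h^{-1}y\|\,\|\delta\|_D,\qquad\forall y,\delta\in\V_h .
\end{equation}
Let $P=(A_h^1)^{-1}\Q\A$ be the $\A$-orthogonal projection onto $V_h$, and let $T=(I-\cS^t\A)(I-P)$. Then $I-\B^m\A=TT^*$, where $T^*$ is the $\A$-adjoint of $T$.

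Given $v\in\V_h$, put $q=(I-P)v$ and $\delta=\cS^t\A q$. Then $Tv=q-\delta$ and $\A q=(D+L^t)\delta$, so
\[
\|Tv\|_\A^2=\|q\|_\A^2-2\delta^t(D+L^t)\delta+\delta^t\A\delta=\|q\|_\A^2-\|\delta\|_D^2 .
\]
Let $w\in V_h$ be given by Lemma \ref{local} applied to $q$. Since $(q,w)_\A=0$, the estimates \eqref{sparse} and \eqref{approx} yield
\[
\|q\|_\A^2=(q-w)^t(D+L^t)\delta\preccurlyeq\|q\|_\A\|\delta\|_D .
\]
Hence $\|q\|_\A^2\le K\|\delta\|_D^2$ for a constant $1\le K\preccurlyeq1$, and $\|Tv\|_\A^2\le(1-K^{-1})\|v\|_\A^2$. It follows that $\B^m\A=I-TT^*$ is $\A$-self-adjoint with spectrum in $[K^{-1},1]$. In particular $\B^m$ is SPD, and \eqref{singular} covers the case $c=0$.
\end{proof}

\section{Concluding remarks}\label{seccon}
We have derived the main theorem of \cite{Li} from the norm equivalence \eqref{equiv}, the Poincar\'e inequality, and one orthogonality relation. The proof of Theorem \ref{thm1} does not refer to the mesh or to the polynomial degree. It applies unchanged to any finite-dimensional subspace of $H^1(\M_h)$ that properly contains the constants, with $\M_h$ any bi-Lipschitz image of $\M_0$. This includes isoparametric elements whose parametrization is bi-Lipschitz. On a surface with several components, one takes $z$ to be the componentwise mean and $C_0$ to be the largest Poincar\'e constant of a component.

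\end{document}
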